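\documentclass[11pt]{article}
\usepackage[margin=.9in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\dOm}{\partial\Omega}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\one}{\mathbf 1}

\title{Operator-Split Bayesian Learning for Bellman Equations:\\
Minimax Rates and the Loss of Elliptic Smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
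We determine, up to logarithmic factors, how accurately the solution of a uniformly elliptic Bellman problem $\inf_\theta L_\theta u=f$, $u|_{\dOm}=g$, can be recovered at an interior point from unequal numbers of noisy samples of $f$ and $g$. The result covers every family of operators $L_\theta$ with uniformly smooth coefficients and nonnegative potentials, in every dimension $d\ge2$. The two minimax exponents depend on the equation only through the orders at which the control acts in the domain and at the boundary. If the control changes the shape of the diffusion at the boundary, however slightly, elliptic smoothing gives no statistical gain: one value of the solution is as hard to learn as the whole functions $f$ and $g$. The rate and the sampling rule that Oguadimma obtained for the physics-informed loss of a linear equation are then optimal for the solution itself. A single operator-split estimator attains all the rates. A single Gaussian posterior on the data, pushed through the solution map, does the same under a smoothness condition, which is not needed in the hardest case.
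\end{abstract}
\noindent\textbf{Keywords:} Hamilton--Jacobi--Bellman equations; minimax rates; posterior contraction; operator splitting; nonsmooth functionals.

\section{Introduction}
Hamilton--Jacobi--Bellman equations describe the optimal value of a controlled diffusion, and they are among the main targets of learning-based PDE solvers. Their source term is a running reward and their boundary datum is an exit payoff. When both are known only through noisy measurements, the first statistical question is how many measurements of each kind are needed to determine the value.

For linear elliptic equations, Zhao and Lu \cite{ZL} and Oguadimma \cite{O} found the optimal two-sample rate in the physics-informed loss. With $n_\Omega$ samples of $f\in C^{\beta-2}$ and $n_\partial$ samples of $g\in C^\beta$, it is $\eps_\Omega+\eps_\partial$ up to logarithms, where
\begin{equation}\label{eq:eps}
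\eps_\Omega=n_\Omega^{-\frac{\beta-2}{d+2(\beta-2)}},\qquad
\eps_\partial=n_\partial^{-\frac{\beta}{d-1+2\beta}}.
\end{equation}
The operator-split method of \cite{O} attains it by learning $f$ and $g$ separately and then solving the equation. The rates \eqref{eq:eps} are those for the \emph{data}. One expects the \emph{solution} to be much more accurate, because an elliptic equation averages errors, and the experiments in \cite{O} show this effect. That paper leaves nonlinear equations as a direction for further work.

We show that averaging can fail completely for Bellman equations, although their solutions are classical, and we determine how much of it survives for each equation. For example, let $d=3$ and $\beta=3$. Up to logarithms, the minimax error for $u(x_0)$ is
\[
n_\Omega^{-1/2}+n_\partial^{-1/2}\quad\text{for }-\Delta u=f,
\qquad
n_\Omega^{-1/5}+n_\partial^{-3/8}\quad\text{for }-\Delta u-\delta|\partial_1^2u|=f,
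\]
for every fixed $0<\delta<1$. The reason is that a controller can profit from oscillations of the data that are too fine for the statistician to detect.

\subsection{Summary of Contributions}
To a Bellman operator we attach an interior order $k_\Omega\in\{0,1,2\}$ and a boundary order $k_\partial\in\{2,1,0,-1,\dots,-\infty\}$; see Definition~\ref{def:orders}. Set
\begin{equation}\label{eq:rates}
\begin{aligned}
\tau_\Omega&=\min\{2-k_\Omega,\tfrac d2\},
& r_\Omega&=n_\Omega^{-\frac{\beta-2+\tau_\Omega}{d+2(\beta-2)}},\\
\tau_\partial&=\min\{2-k_\partial,\tfrac{d-1}2\},\qquad
& r_\partial&=n_\partial^{-\frac{\beta+\tau_\partial}{d-1+2\beta}}.
\end{aligned}
\end{equation}
The numbers $\tau_\Omega$ and $\tau_\partial$ count the derivatives gained by solving the equation.
\begin{enumerate}[leftmargin=*]
\item We prove that the minimax error for $u(x_0)$ is $r_\Omega+r_\partial$ up to logarithmic factors, for every $\beta>2$ and with no relation between the sample sizes.
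\item We show that operator splitting remains optimal without superposition. One pair of regression estimates, computed without knowledge of the equation, is near-minimax for all these equations at once.
\item We prove the same for an operator-split Gaussian posterior when $\beta\ge\max\{2+\tau_\Omega,\tau_\partial\}$. This includes every $\beta>2$ when $k_\Omega=k_\partial=2$.
\item We obtain the boundary sampling budget for each equation. For $k_\Omega=k_\partial=2$ it is the rule of \cite{O}.
\end{enumerate}

\subsection{Paper Organization}
Section~\ref{sec:prelim} fixes the model and defines the two orders. Section~\ref{sec:split} constructs the posterior and bounds the propagation of its errors uniformly over feedback controls. Section~\ref{sec:main} builds the least favorable data and proves the main theorem. Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusion} discusses the limits of the result.

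\subsection{Related work}
\paragraph{Statistical rates for PDE solvers.}
Minimax rates for linear equations with a noisy source appear in \cite{Lu}. Noisy boundary values were added in \cite{ZL}, whose two-sample lower bound was matched in \cite{O} by means of the network posterior of \cite{KK}. The closest nonlinear result is that of Gaudlitz and Wang \cite{GW}. For known boundary values and Fr\'echet differentiable operators, they prove Bernstein--von Mises theorems for the solution at the parametric scale, in Sobolev norms of order below $2-d/2$ for second-order equations. Bellman operators are in general not differentiable, and our lower bound excludes a uniform parametric rate in every dimension once the diffusion is controlled. An estimator that is optimal for many functionals at once has the plug-in property of \cite{BR}.

\paragraph{Physics-informed methods for Bellman equations.}
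Stability of residual losses and convergence to viscosity solutions are studied in \cite{WLHW,AB}, among others. These works take the data as known. We are not aware of earlier minimax rates for the Bellman Dirichlet problem with noisy source and boundary samples.

\paragraph{Nonsmooth functionals.}
The $L^1$ norm of a regression function is almost as hard to estimate as the function \cite{LNS}. This essentially settles the interior term for $\min\{-\Delta u,-2\Delta u\}=f$, where $u(x_0)$ is a weighted integral of $f$ and $|f|$. Wasserstein distances show a similar effect \cite{NR}. We use the method of moment-matching priors from \cite{LNS,CL,WY}. In our problem the functional is nonlocal and has no explicit formula, so separating its values under the two priors requires a different argument.

\paragraph{Oscillating data in fully nonlinear equations.}
In homogenization it is known that oscillating boundary values need not act through their mean \cite{BM,FKS}. We need the size of this effect for every Bellman operator and every sign pattern. One of our tools is the doubling property of Green measures due to Fabes and Stroock \cite{FS}, which we reprove in the form required.

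\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
Let $\Omega\subset\R^d$, $d\ge2$, be a bounded connected open set with $C^\infty$ boundary. Fix $\rho\in C^\infty(\overline\Omega)$, positive in $\Omega$ and equal to $\dist(\cdot,\dOm)$ near $\dOm$. For $x$ near $\dOm$, let $\bar x$ be the nearest boundary point. For a measure $\nu$ we write $\nu(\chi)=\int\chi\,d\nu$. The constants $c,C$ and those implied by $\lesssim$ never depend on the sample sizes, the scale $h$, the unknown data, or the policy $\pi$ introduced below. The scale $h$ is always sufficiently small.

\subsection{General Bellman Equation}
Let $\Theta$ be a nonempty set of actions, and let
\[
L_\theta u=-\tr(A_\theta D^2u)+b_\theta\cdot\nabla u+V_\theta u,\qquad\theta\in\Theta.
\]
We assume that $A_\theta$ is symmetric, that $A_\theta\succeq\lambda I$ for some $\lambda>0$, and that $V_\theta\ge0$. The coefficients lie in $C^\infty(\overline\Omega)$, and each of their $C^l$ norms is bounded uniformly in $\theta$. We study
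\begin{equation}\label{eq:bellman}
\inf_{\theta\in\Theta}L_\theta u=f\quad\text{in }\Omega,\qquad u=g\quad\text{on }\dOm.
\end{equation}
The linear problem of \cite{O,ZL} corresponds to a single action. The \emph{normalized} operators $\widetilde L_\theta=L_\theta/\tr A_\theta$ satisfy the same assumptions.

\begin{definition}[Orders of the control]\label{def:orders}
The interior order $k_\Omega$ is the least $k\in\{0,1,2\}$ such that every difference $L_\theta-L_{\theta'}$ has order at most $k$. The boundary order $k_\partial$ is the infimum of the integers $k$ such that every difference $\widetilde L_\theta-\widetilde L_{\theta'}=\sum_{|\gamma|\le2}c_\gamma\partial^\gamma$ satisfies
\begin{equation}\label{eq:order}
|c_\gamma|\le C\rho^{|\gamma|-k}\quad\text{in }\Omega,\qquad|\gamma|\le2.
\end{equation}
\end{definition}
Condition \eqref{eq:order} always holds for $k=2$. It prescribes orders of vanishing at $\dOm$, so by Taylor's formula its constant can be chosen independent of $\theta,\theta'$. Note that $k_\partial=2$ exactly when two of the matrices $A_\theta$ are not proportional at some boundary point. In that case $k_\Omega=2$ as well.

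\subsection{Observations}
Fix $\beta>2$ and $K>0$. The unknown pair belongs to
\[
\mathcal H=\{(f,g):\|f\|_{C^{\beta-2}(\overline\Omega)}\le K,\ \|g\|_{C^\beta(\dOm)}\le K\}.
\]
To treat both samples together, let $(M,m,s,n,v)$ stand for either
\[
(\Omega,\ d,\ \beta-2,\ n_\Omega,\ f)\qquad\text{or}\qquad(\dOm,\ d-1,\ \beta,\ n_\partial,\ g).
\]
In each case we observe $(X_i,Y_i)_{i\le n}$, where $X_i$ has the uniform law $\mathrm P$ on $M$ and $Y_i=v(X_i)+\xi_i$ with $\xi_i\sim\mathcal N(0,1)$. All locations and errors are independent. The two samples together form $\mathcal D$.

\subsection{Known Theoretical Results}
Besides the maximum principle and the Schauder and $W^{2,p}$ estimates \cite{GT}, we use two results from elliptic theory.

\begin{theorem}[Evans, Krylov, Safonov \cite{Ev,Kr,Sa}]\label{thm:EK}
For $(f,g)\in\mathcal H$, problem \eqref{eq:bellman} has a unique solution $u^*\in C^2(\overline\Omega)$.
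\end{theorem}

\begin{theorem}[Krasovski\u{\i} \cite{Kra}]\label{thm:kernel}
Let $L$ be one linear operator as above. Its Green function $\mathcal G$ and Poisson kernel $\mathcal P$ are smooth off the diagonal, up to the boundary, and
\[
|\partial_x^\gamma\partial_y^{\gamma'}\mathcal G(x,y)|\le C|x-y|^{2-d-|\gamma|-|\gamma'|},\qquad
|\partial_x^\gamma\partial_y^{\gamma'}\mathcal P(x,y)|\le C|x-y|^{1-d-|\gamma|-|\gamma'|},
\]
where $C=C(L,\Omega,\gamma,\gamma')$. For $d=2$ and $\gamma=\gamma'=0$, the first bound is $C\log(2+|x-y|^{-1})$.
\end{theorem}

\section{Operator-split Bayesian Posterior}\label{sec:split}
\subsection{Solution Operators}
A \emph{policy} $\pi$ is a family of nonnegative functions $\pi_\theta\in C^\infty(\overline\Omega)$, only finitely many of them nonzero, with sum one. Put $L_\pi=\sum_\theta\pi_\theta L_\theta$. Its Green measure $\mu_\pi^x$ on $\Omega$ and its elliptic measure $\omega_\pi^x$ on $\dOm$ are positive and absolutely continuous, and
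\begin{equation}\label{eq:green}
Z(x)=\mu_\pi^x(L_\pi Z)+\omega_\pi^x(Z),\qquad Z\in W^{2,p}(\Omega),\ p>d.
\end{equation}
The maximum principle \cite[Theorem~3.7]{GT} gives $\mu_\pi^x(\Omega)\le C$ and $\omega_\pi^x(\dOm)\le1$. For bounded measurable $F,G$ define the value function
\[
\mathcal S(F,G)(x)=\sup_\pi\{\mu_\pi^x(F)+\omega_\pi^x(G)\}.
\]
On $\mathcal H$ we have $\mathcal S(f,g)=u^*$. Indeed, $L_\pi u^*\ge f$ for every policy, while for each $\eta>0$ a partition of unity gives a policy with $L_\pi u^*\le f+\eta$; now apply \eqref{eq:green}. The splitting of the linear solution map survives as the inequality
\begin{equation}\label{eq:split}
|\mathcal S(F,G)(x)-u^*(x)|\le\sup_\pi|\mu_\pi^x(F-f)|+\sup_\pi|\omega_\pi^x(G-g)|.
\end{equation}
The policy operators of $(L_\theta)$ and of $(\widetilde L_\theta)$ agree up to positive smooth factors, so the two families have the same elliptic measures. \emph{In every argument about boundary data we therefore assume that the operators are normalized.}

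\subsection{Estimates uniform in the policy}
Policies may oscillate arbitrarily fast, so Theorem~\ref{thm:kernel} cannot be applied to them with uniform constants. We use barriers instead.

\begin{lemma}\label{lem:layer}
For all $x\in\Omega$, we have $\mu_\pi^x\bigl(\rho^{-1}(\rho+h)^{-1}\bigr)\lesssim\log(1/h)$.
\end{lemma}
\begin{proof}
Let $\varphi(0)=0$ and $\varphi'(t)=h^{-1}\log(1+h/t)$. Then $\varphi''=-1/(t(t+h))$ and $0\le\varphi'\le(t+h)|\varphi''|$. Also $0\le\varphi\lesssim\log(1/h)$ on bounded intervals. Since $|\nabla\rho|=1$ near $\dOm$, for small $\eta>0$ we have $L_\pi\varphi(\rho+\eta)\ge\frac\lambda2|\varphi''(\rho+\eta)|-C$ in $\Omega$. Apply \eqref{eq:green} and let $\eta\downarrow0$.
\end{proof}

Fix $x_0\in\Omega$ and write $\mu_\pi=\mu_\pi^{x_0}$, $\omega_\pi=\omega_\pi^{x_0}$.

\begin{lemma}[Lower occupation bounds]\label{lem:low}
Let $U\subset\Omega$ and $\Gamma\subset\dOm$ be nonempty and relatively open.
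\begin{enumerate}[label=(\roman*)]
\item For $D>1$, $\mu_\pi(B(z,Dr))\le C_D\,\mu_\pi(B(z,r))$ whenever $B(z,2Dr)\subset\Omega$.
\item $\mu_\pi(B(x_0,h))\ge ch^2$, \ $\mu_\pi(U)\ge c_U>0$, \ and $\omega_\pi(\Gamma)\ge c_\Gamma>0$.
\item The layer $\Gamma_h=\{x:h<\rho(x)<2h,\ \bar x\in\Gamma\}$ satisfies $\mu_\pi(\Gamma_h)\ge c_\Gamma h^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $z\in\R^d$ and $R\le\operatorname{diam}\Omega$, let $t=|x-z|/R$ and $Z=(1-t^2)_+^q$ with $q\ge3$. Then
\[
R^2L_\pi Z\le q(1-t^2)_+^{q-2}\bigl[C-4\lambda(q-1)t^2\bigr].
\]
Given $\kappa\in(0,\frac12)$, choose $q$ so that the bracket is at most $-1$ for $t\ge\kappa$. By \eqref{eq:green},
\begin{equation}\label{eq:bump}
R^2Z(x_0)+c_\kappa\,\mu_\pi(B(z,R/2))\le C_\kappa\,\mu_\pi(B(z,\kappa R))+R^2\omega_\pi(B(z,R)).
\end{equation}
Taking $R=2Dr$ and $\kappa=1/(2D)$ gives (i). Taking $z=x_0$ gives the first bound in (ii), and the second follows by applying (i) along a chain of balls from $x_0$ to $U$. For the third, fix a small $R$, take $\kappa=\frac18$, and place $z$ on the exterior normal at distance $R/4$ from a point of $\Gamma$. The ball $B(z,\kappa R)$ then misses $\Omega$, while $B(z,R/2)$ meets it.

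For (iii), take $Z=\chi(\bar x)\eta(\rho/h)$. Here $0\le\chi\in C_c^\infty(\Gamma)$ is nonzero, and the smooth cutoff $\eta$ equals one on $[0,1]$ and zero on $[2,\infty)$. Then $Z(x_0)=0$ and $|L_\pi Z|\lesssim h^{-2}\one_{\Gamma_h}+\one_{\{\rho\le h\}}$. By (ii) and Lemma~\ref{lem:layer},
\[
c\le\omega_\pi(\chi)=-\mu_\pi(L_\pi Z)\lesssim h^{-2}\mu_\pi(\Gamma_h)+h^2\log(1/h).\qedhere
\]
\end{proof}

\begin{lemma}[Upper occupation bounds]\label{lem:up}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item If $k_\Omega\le1$, then $\mu_\pi(B(z,h))\lesssim h^d$, uniformly for $z$ in a compact subset of $\Omega\setminus\{x_0\}$.
\item If $k_\partial\le1$ and the operators are normalized, then $\mu_\pi\bigl((1+|\cdot-z|/h)^{-d-2}\bigr)\lesssim h^{d+1}$, uniformly for $z\in\dOm$.
\end{enumerate}
\end{lemma}
\begin{proof}
In both cases all the matrices $A_\theta(z)$ coincide. Hence there are smooth local coordinates centered at $z$ in which
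\begin{equation}\label{eq:frozen}
L_\pi=-\Delta+O(|x|)D^2+O(1)\nabla+V_\pi,\qquad 0\le V_\pi\le C.
\end{equation}
In case (ii) we can also arrange that $\Omega$ is locally $\{x_d>0\}$. We construct $Z\ge0$ and $H\ge0$ with $L_\pi Z\ge cH$ in a small fixed neighborhood of $z$. Away from $z$, the function $Z$ will be bounded in $C^2$ uniformly in $h$. Let $\chi$ be a cutoff supported in this neighborhood and equal to one near $z$. Then $L_\pi(\chi Z)\ge c\chi H-C$ and $(\chi Z)(x_0)=0$, so \eqref{eq:green} yields $\mu_\pi(\chi H)\le C$.

(i) Let $r=|x|$ and $Z=\int_r^{r_0}te^{\kappa t}(h^2+t^2)^{-d/2}\,dt$, where $r_0\le1/\kappa$. Then
\[
-\Delta Z=\kappa|Z'|+d\,e^{\kappa r}H,\qquad H=h^2(h^2+r^2)^{-d/2-1}.
\]
For $r\le r_0$, the two $O(\cdot)$ terms in \eqref{eq:frozen} contribute at most $C_1(1+\kappa r)|Z'|\le2C_1|Z'|$. Take $\kappa=2C_1$. Since $H\gtrsim h^{-d}$ on $B(z,h)$, claim (i) follows.

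(ii) Let $t=x_d+h$ and $r=|(x',t)|$, so that $r\ge h$ and $r\asymp h+|x|$. Put
\[
H=r^{-d-1/2}+hr^{-d-2},\qquad
Z=t\,r^{-d}\Bigl(1+r^{1/2}-\frac h{2r}\Bigr)-\eta t^2H.
\]
We have $\Delta(tr^b)=b(b+d)tr^{b-2}$ and $\Delta(t^2r^b)=2r^b+b(b+d+2)t^2r^{b-2}$. For a small fixed $\eta>0$, it follows that
\[
-\Delta Z\ge\bigl[\tfrac34(t/r)+2\eta-C\eta(t/r)^2\bigr]H\ge2\eta H.
\]
Also $Z\ge(\frac12-2\eta)tr^{-d}\ge0$ for $r\le1$. Since $|D^lZ|\lesssim r^{1-d-l}$, the remaining terms in \eqref{eq:frozen} are $O(r^{-d})$, which is at most $\eta H$ for small $r$. Thus $L_\pi Z\ge\eta H$. The function integrated in (ii) is $\lesssim h^{d+1}H$ near $z$ and $\lesssim h^{d+2}$ elsewhere.
\end{proof}

\subsection{Pushforward Posterior}
For each sample set
\begin{equation}\label{eq:h}
h=n^{-1/(2s+m)},\qquad\text{so that}\qquad nh^m=h^{-2s},\quad n^{-1/2}=h^{s+m/2}.
\end{equation}
The rates in \eqref{eq:eps} and \eqref{eq:rates} are then $h^s$ and $h^{s+\tau}$, with $\tau=\tau_\Omega$ or $\tau_\partial$.

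Partition $M$ into the Voronoi cells $Q_j$ of a maximal $h$-separated set. Fix an integer $N\ge\beta+d$. Let $\mathbb V$ consist of the functions that are polynomials of degree at most $N$ on each cell. On a boundary cell, the variables are the coordinates of the projection onto the tangent plane at its center. Let $\phi_j$ be a vector of basis polynomials on $Q_j$, orthonormal for the uniform probability on $Q_j$ and extended by zero. In these coordinates each cell has diameter at most $2h$ and contains a ball of radius $ch$. Therefore $|\phi_j|\le C$ and $n_j:=n\mathrm P(Q_j)\asymp h^{-2s}$.

We model $v$ by $\sum_j\vartheta_j\cdot\phi_j$ and give all coefficients independent standard Gaussian priors. Under the posterior, the $\vartheta_j$ are independent and
\begin{equation}\label{eq:post}
\vartheta_j\mid\mathcal D\sim\mathcal N\Bigl((I+\Sigma_j)^{-1}\sum_iY_i\phi_j(X_i),\ (I+\Sigma_j)^{-1}\Bigr),
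\qquad\Sigma_j=\sum_i\phi_j(X_i)\phi_j(X_i)^\top.
\end{equation}
Let $F$ and $G$ be independent draws from the interior and boundary posteriors. The operator-split posterior $\Pi_{\mathcal S}(\cdot\mid\mathcal D)$ is the law of $\mathcal S(F,G)$. We also use the projection estimates $\hat f,\hat g$, with coefficients $\hat\vartheta_j=n_j^{-1}\sum_iY_i\phi_j(X_i)$, and we set $\hat u=\mathcal S(\hat f,\hat g)$. None of $F,G,\hat f,\hat g$ depends on the equation.

In the next two lemmas, $e$ denotes the projection estimate minus $v$, with $\delta_n=0$, or a posterior draw minus $v$, with $\delta_n=h^{2s}$. Probabilities refer to the joint law of the sample and the draw. A bound holds \emph{with high probability} if for every $A$ it holds, with a constant depending on $A$, outside an event of probability $O(n^{-A})$, uniformly over $\mathcal H$.

\begin{lemma}\label{lem:reg}
With high probability $\|e\|_\infty\lesssim h^s\log n$. For each deterministic bounded $\chi$, with high probability and with constants independent of $\chi$,
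\begin{equation}\label{eq:weak}
\Bigl|\int_Me\chi\Bigr|\lesssim\bigl(n^{-1/2}\|\chi\|_{L^2}+\delta_n\|\chi\|_{L^1}\bigr)\log n+h^s\dist_{L^1}(\chi,\mathbb V).
\end{equation}
\end{lemma}
\begin{proof}
Let $\vartheta_j^*$ be the coefficients of the $L^2$ projection of $v$ onto $\mathbb V$, and let $v^\perp$ be the residual. Taylor's formula and $|\phi_j|\le C$ give $\|v^\perp\|_\infty\lesssim h^s$. Since $v^\perp$ is orthogonal to $\mathbb V$, it contributes only the last term of \eqref{eq:weak}. Let $\Delta_j$ be $\hat\vartheta_j-\vartheta_j^*$ or $\vartheta_j-\vartheta_j^*$. We claim that, for deterministic vectors $a_j$, with high probability
\begin{equation}\label{eq:coef}
\Bigl|\sum_ja_j\cdot\Delta_j\Bigr|\lesssim\Bigl(h^s|a|+\delta_n\sum_j|a_j|\Bigr)\log n,
\qquad|a|^2=\sum_j|a_j|^2.
\end{equation}
Coordinate vectors and a union bound then give the first assertion. The choice $a_j=\int\chi\phi_j$ gives \eqref{eq:weak}, because $|a|^2\lesssim h^m\|\chi\|_{L^2}^2$ and $\sum_j|a_j|\lesssim\|\chi\|_{L^1}$.

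For the projection estimate, $\sum_j a_j\cdot\Delta_j$ is the centered sum of the variables $Y_i\zeta(X_i)$, where $\zeta=\sum_jn_j^{-1}a_j\cdot\phi_j$. Here $n\mathrm P(\zeta^2)\lesssim h^{2s}|a|^2$ and $\|\zeta\|_\infty\lesssim h^{2s}|a|$, so Bernstein's inequality proves \eqref{eq:coef}.

For the posterior, put $\eta_j=\sum_i\phi_j(X_i)v^\perp(X_i)$. We have $\E\Sigma_j=n_jI$ and $\E\eta_j=0$. By Bernstein's inequality, with high probability $\Sigma_j\succeq n_jI/2$ and $|\eta_j|\lesssim h^s\sqrt{n_j}\log n\lesssim\log n$ for all $j$. Given the locations, \eqref{eq:post} shows that the $\Delta_j$ are independent Gaussian vectors. Their means are $(I+\Sigma_j)^{-1}(\eta_j-\vartheta_j^*)=O(h^{2s}\log n)$, and their covariances are at most $2(I+\Sigma_j)^{-1}\preceq Ch^{2s}I$. This proves \eqref{eq:coef}.
\end{proof}

\begin{lemma}[Propagation of errors]\label{lem:prop}
Let $\Omega'\subset\Omega$ be compact. For the interior and the boundary sample, respectively, with high probability
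\[
\sup_{\pi,\,x\in\Omega}|\mu_\pi^x(e)|\lesssim(h^{s+\tau_\Omega}+\delta_n)\log^2n,
\qquad
\sup_{\pi,\,x\in\Omega'}|\omega_\pi^x(e)|\lesssim(h^{s+\tau_\partial}+\delta_n)\log^2n.
\]
\end{lemma}
\begin{proof}
If the relevant order is $2$, use the bound on $\|e\|_\infty$. Otherwise fix one operator $L$ of the family, with kernels $\mathcal G$ and $\mathcal P$.

\emph{Interior.} Let $k=k_\Omega\le1$ and $w=\int\mathcal G(\cdot,y)e(y)\,dy$. By \eqref{eq:green},
\[
|\mu_\pi^x(e)|=\bigl|w(x)-\mu_\pi^x((L_\pi-L)w)\bigr|\lesssim\|w\|_{C^k}.
\]
Fix $x$ and $\gamma$ with $|\gamma|=l\le k$, and let $C_0$ be a large constant. The cells meeting $B(x,C_0h)$ contribute at most $C\|e\|_\infty h^{2-l}\log n$ to $\partial^\gamma w(x)$. Let $\chi$ be the restriction of $\partial_x^\gamma\mathcal G(x,\cdot)$ to the other cells. Theorem~\ref{thm:kernel} and Taylor's formula on each cell give
\[
\|\chi\|_{L^1}\lesssim1,\qquad
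\|\chi\|_{L^2}\lesssim(1+h^{2-l-d/2})\log n,\qquad
\dist_{L^1}(\chi,\mathbb V)\lesssim h^{N+1}\!\int_h^\infty t^{-l-N}dt\lesssim h^{2-l}.
\]
By \eqref{eq:weak} and \eqref{eq:h}, $|\partial^\gamma w(x)|\lesssim(h^{s+2-l}+h^{s+d/2}+\delta_n)\log^2n$ with high probability. Since $\|w\|_{C^{1,1/2}}\lesssim\|e\|_\infty$, a union bound over an $n^{-2}$-net makes this uniform in $x$.

\emph{Boundary.} Choose an integer $k\le1$ that satisfies \eqref{eq:order} and $2-k\ge\tau_\partial$. Let $w=\int\mathcal P(\cdot,y)e(y)\,dS(y)$. We claim that, with high probability,
\begin{equation}\label{eq:wbd}
\max_{|\gamma|\le2}\rho^{|\gamma|}|\partial^\gamma w|\lesssim\Bigl[h^s\Bigl(\frac h{\rho+h}\Bigr)^{m/2}+\delta_n\Bigr]\log n\quad\text{in }\Omega.
\end{equation}
Interior estimates give $\rho^{|\gamma|}|\partial^\gamma w|\lesssim\|e\|_\infty$ for every $\gamma$, which settles the region $\rho\le C_0h$. At any other point $x$, apply \eqref{eq:weak} to $\chi=\rho(x)^{|\gamma|}\partial_x^\gamma\mathcal P(x,\cdot)$. It satisfies
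\[
\|\chi\|_{L^1}\lesssim1,\qquad\|\chi\|_{L^2}\lesssim\rho(x)^{-m/2},\qquad
\dist_{L^1}(\chi,\mathbb V)\lesssim(h/\rho(x))^{N+1}.
\]
For $\gamma=0$ the first bound is the maximum principle; all the others follow from Theorem~\ref{thm:kernel}. A net of polynomial size and the interior estimates complete the proof of \eqref{eq:wbd}.

Next, we have
\[
\omega_\pi^x(e)=w(x)-\mu_\pi^x((L_\pi-L)w).
\]
For smooth $e$ this is \eqref{eq:green}. It extends to bounded $e$ by bounded almost everywhere approximation, because $|(L_\pi-L)w|\lesssim\|e\|_\infty/\rho$ and $\mu_\pi^x(1/\rho)<\infty$. By \eqref{eq:order}, \eqref{eq:wbd} and $\rho^{1-k}\le(\rho+h)^{1-k}$,
\[
\rho(\rho+h)|(L_\pi-L)w|
\lesssim(\rho+h)^{2-k}\Bigl[h^s\Bigl(\frac h{\rho+h}\Bigr)^{\tau_\partial}+\delta_n\Bigr]\log n
\lesssim(h^{s+\tau_\partial}+\delta_n)\log n.
\]
Lemma~\ref{lem:layer} now bounds the second term of the identity, and \eqref{eq:wbd} bounds the first on $\Omega'$.
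\end{proof}

\section{Main Result}\label{sec:main}
We now show that no estimator improves on the exponents in Lemma~\ref{lem:prop}. The first step is to construct oscillating data from which the controller gains $h^{2-k}$, whatever their signs. The second is to hide these oscillations statistically by adding rare spikes. A policy chosen from the signs alone is independent of the spikes, so on average they cannot cancel its gain.

\begin{lemma}[Profitable oscillations]\label{lem:gain}
Let $(M,k,\nu_\pi)$ be $(\Omega,k_\Omega,\mu_\pi)$ with $k_\Omega\ge1$, or $(\dOm,k_\partial,\omega_\pi)$ with $k_\partial>-\infty$. For small $h$ there are $J\lesssim h^{-m}$ points $z_j\in M$, at mutual distances at least $5h$, and smooth functions $\psi_j$ on $M$, supported in $B(z_j,h)$, such that $\|\psi_j\|_{C^l}\le C_lh^{-l}$ for all $l$ and the following hold.
\begin{enumerate}[label=(\alph*)]
\item For every $\sigma\in\{\pm1\}^J$ there is a policy $\pi$ with $\nu_\pi(\sum_j\sigma_j\psi_j)\ge c_1h^{2-k}$.
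\item If $k<2$, then $|\nu_\pi(\psi_j)|\lesssim h^{m+2-k}$ for every policy $\pi$ and every $j$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose two actions whose difference attains the order $k$, and put
\[
L=\tfrac12(L_\theta+L_{\theta'}),\qquad\Lambda=\tfrac12(L_\theta-L_{\theta'}).
\]
For $w\in C^\infty(\overline\Omega)$ and $t>0$, the operator $L-\tanh(\Lambda w/t)\Lambda$ equals $L_\pi$ for a policy $\pi$. We have $y\tanh(y/t)\ge\frac t2\one_{\{|y|\ge t\}}$. For this policy, \eqref{eq:green} therefore gives
\begin{equation}\label{eq:profit}
\mu_\pi(Lw)+\omega_\pi(w)\ge w(x_0)+\tfrac t2\,\mu_\pi\bigl(\{|\Lambda w|\ge t\}\bigr).
\end{equation}

\emph{Step 1: interior data.} Take $z_*\in\Omega\setminus\{x_0\}$ at which the order-$k$ part of $\Lambda$ is nonzero. Choose $\varphi\in C_c^\infty(B(0,1))$ such that this part, frozen at $z_*$ and applied to $\varphi$, does not vanish at the origin. Let $\{z_j\}$ be a maximal $5h$-separated subset of a small ball $U$ around $z_*$, and put
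\[
w_j=h^2\varphi((\cdot-z_j)/h),\qquad\psi_j=Lw_j.
\]
Then $|\Lambda w_j|\ge ch^{2-k}$ on $B(z_j,ch)$. By Lemma~\ref{lem:low}, every policy satisfies
\[
\sum_j\mu_\pi(B(z_j,ch))\gtrsim\sum_j\mu_\pi(B(z_j,6h))\ge\mu_\pi(U)\gtrsim1.
\]
The function $w=\sum_j\sigma_jw_j$ vanishes at $x_0$ and on $\dOm$, so \eqref{eq:profit} proves (a). For (b), \eqref{eq:green} gives $\mu_\pi(\psi_j)=\mu_\pi((L-L_\pi)w_j)$. This is $O(h^{2-k}h^d)$ by Lemma~\ref{lem:up}(i).

\emph{Step 2: boundary data and their extensions.} The operators are now normalized. By the definition of $k_\partial$,
\[
\Lambda=\sum_{|\gamma|\le2}a_\gamma\,\rho^{|\gamma|-k}\partial^\gamma,\qquad a_\gamma\in C^\infty(\overline\Omega),
\]
and there is $z_*\in\dOm$ at which some $a_\gamma$ is nonzero. Fix $\varphi\in C_c^\infty(B(0,1))$ with $\varphi(0)=1$, and an integer $q$ with $2q\ge3-k$. For $z\in\dOm$ define
\[
\psi_z=(h^2\Delta_{\dOm})^q\bigl[\varphi((\cdot-z)/h)\bigr],
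\qquad Lw_z=0\ \text{ in }\Omega,\qquad w_z=\psi_z\ \text{ on }\dOm,
\]
where $\Delta_{\dOm}$ is the Laplace--Beltrami operator. With $r=h+|x-z|$, we have
\begin{equation}\label{eq:decay}
|\partial^\gamma w_z(x)|\le C_\gamma h^{m+2q}r^{-m-2q-|\gamma|}\qquad\text{for every }\gamma.
\end{equation}
For $|x-z|\le2h$, this follows from the maximum principle and boundary Schauder estimates at scale $h$. For $|x-z|>2h$, move $\Delta_{\dOm}^q$ onto the Poisson kernel and use Theorem~\ref{thm:kernel}.

The coefficients of $\partial^\gamma$ in $\Lambda$ and in $L_\pi-L$ are $O(r^{|\gamma|-k})$. For $|\gamma|\ge k$ this follows from \eqref{eq:order} and $\rho\lesssim r$, and for $|\gamma|<k$ from boundedness. Since $m+2q+k\ge d+2$, we obtain
\begin{equation}\label{eq:tail}
|\Lambda w_z|+|(L_\pi-L)w_z|\lesssim h^{-k}(1+|x-z|/h)^{-d-2}.
\end{equation}
If $k<2$, then \eqref{eq:green} and Lemma~\ref{lem:up}(ii) give
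\[
|\omega_\pi(\psi_z)|=\bigl|w_z(x_0)-\mu_\pi((L_\pi-L)w_z)\bigr|\lesssim h^{m+2q}+h^{d+1-k}\lesssim h^{m+2-k}.
\]
This proves (b) for any choice of centers.

\emph{Step 3: the two actions differ on $w_z$.} Rotate the axes so that the inner normal at $z_*$ is the last basis vector, and let $A$ be the diffusion matrix of $L$ at $z_*$. Let $z\to z_*$ and $h\to0$. By \eqref{eq:decay}, $w_z(z+h\,\cdot)$ converges locally smoothly to the unique bounded solution $W$ of
\[
\tr(AD^2W)=0\ \text{ in }\{x_d>0\},\qquad W(x',0)=\psi(x'):=\Delta_{x'}^q\varphi(x',0).
\]
Consequently $h^k(\Lambda w_z)(z+hx)$ converges locally uniformly in the open half-space to the real-analytic function
\[
E(x)=\sum_{|\gamma|\le2}a_\gamma(z_*)\,x_d^{|\gamma|-k}\,\partial^\gamma W(x).
\]
We claim that $E\not\equiv0$. The Fourier transform of $W$ in $x'$ is $\hat\psi(\xi)e^{i\zeta(\xi)x_d}$, where $\zeta(\xi)$ is the root of $(\xi,\zeta)^\top A(\xi,\zeta)=0$ with positive imaginary part. The function $\hat\psi$ is analytic and not identically zero. Put $p_l(y)=\sum_{|\gamma|=l}a_\gamma(z_*)y^\gamma$. If $E\equiv0$, then
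\[
\sum_{l=0}^2i^l\,x_d^{\,l-k}\,p_l(\xi,\zeta(\xi))=0\qquad\text{for all }x_d>0,\ \xi\ne0.
\]
The powers of $x_d$ are distinct, so each real polynomial $p_l(\xi,\cdot)$ vanishes at both $\zeta(\xi)$ and $\overline{\zeta(\xi)}$. This forces $p_0=p_1=0$ and makes $p_2$ a constant multiple of $y^\top Ay$. By normalization the matrix of $p_2$ has trace zero, whereas $\tr A=1$. Hence $p_2=0$ as well, contrary to the choice of $z_*$.

By analyticity, $E$ is nonzero at a point of the half-space of norm less than $\frac12$. Thus there is a boundary neighborhood $\Gamma$ of $z_*$ with the following property. For $z\in\Gamma$ and small $h$, we have $|\Lambda w_z|\ge2c_2h^{-k}$ on a ball $B_z$ of radius $ch$ whose concentric double lies in $\Omega\cap B(z,h)$.

\emph{Step 4: summing the boundary gains.} Let $\{z_j\}$ be a maximal $Dh$-separated subset of $\Gamma$, where $D\ge5$. Put $\psi_j=\psi_{z_j}$ and $w=\sum_j\sigma_jw_{z_j}$. On $B_{z_j}$, estimate \eqref{eq:tail} gives $\sum_{i\ne j}|\Lambda w_{z_i}|\le Ch^{-k}D^{-d-2}$. Fix $D$ so large that $|\Lambda w|\ge c_2h^{-k}$ on every $B_{z_j}$, for every $\sigma$.

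The sets $\{\rho>h\}\cap B(z_j,(D+2)h)$ cover $\Gamma_h$. Each is covered by a bounded number of balls of radius comparable to $h$. These are joined to $B_{z_j}$ by chains of boundedly many such balls at distance $\gtrsim h$ from $\dOm$. Lemma~\ref{lem:low}(i) and (iii) therefore yield $\sum_j\mu_\pi(B_{z_j})\gtrsim\mu_\pi(\Gamma_h)\gtrsim h^2$ for every policy. Finally, $Lw=0$ and $|w(x_0)|\lesssim h^{2q}=o(h^{2-k})$ by \eqref{eq:decay}. Now \eqref{eq:profit} proves (a).
\end{proof}

The next lemma is an instance of the duality between moment matching and polynomial approximation \cite{LNS,CL,WY}. For our purpose the correcting mass must lie in the negative quadrant.

\begin{lemma}\label{lem:moment}
Let $\ell\ge2$, $R\ge8\ell^2$ and $\mathbf e=(1,-1)$. There are $p\le8\ell^4/R^2$ and probability measures $\varrho_0,\varrho_1$ on $[-R,0]^2$ such that
\[
\mathrm Q_0=(1-p)\delta_0+p\varrho_0,\qquad
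\mathrm Q_1=(1-p)\tfrac12(\delta_{\mathbf e}+\delta_{-\mathbf e})+p\varrho_1
\]
have the same moments up to total degree $\ell$.
\end{lemma}
\begin{proof}
Let $P$ be a polynomial of degree at most $\ell$ with $|P|\le1$ on $[-R,0]^2$, and let $S$ be its supremum norm on $[-R,1]^2$. Markov's polynomial inequality bounds its first partial derivatives there by $2\ell^2S/R$. Hence $S\le1+4\ell^2S/R$, so $S\le2$. A second application bounds the second partial derivatives by $8\ell^4/R^2$. Therefore
\[
\bigl|\tfrac12P(\mathbf e)+\tfrac12P(-\mathbf e)-P(0)\bigr|\le16\ell^4/R^2.
\]
By the Hahn--Banach and Riesz theorems, this linear functional of $P$ is represented by a signed measure $\eta$ on $[-R,0]^2$ of total variation at most $16\ell^4/R^2$. Taking $P=1$ shows that $\eta^+$ and $\eta^-$ have equal mass. Normalize the measures $\delta_0+\eta^+$ and $\frac12(\delta_{\mathbf e}+\delta_{-\mathbf e})+\eta^-$.
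\end{proof}

\begin{theorem}\label{thm:main}
Consider any Bellman problem \eqref{eq:bellman} satisfying the assumptions of Section~\ref{sec:prelim}. Let $r_\Omega,r_\partial$ be given by \eqref{eq:rates}, and let $x_0\in\Omega'$, where $\Omega'\subset\Omega$ is compact. For all sufficiently large $n_\Omega\wedge n_\partial$,
\begin{align}
\inf_{\widehat T}\ \sup_{(f,g)\in\mathcal H}\E\,|\widehat T-u^*(x_0)|
&\gtrsim\frac{r_\Omega}{\log^4n_\Omega}+\frac{r_\partial}{\log^4n_\partial},\label{eq:lower}\\
\sup_{(f,g)\in\mathcal H}\E\,\sup_{\Omega'}|\hat u-u^*|
&\lesssim r_\Omega\log^2n_\Omega+r_\partial\log^2n_\partial,\label{eq:upper}
\end{align}
where the infimum runs over all estimators based on $\mathcal D$. Moreover, there is $C$ such that
\begin{equation}\label{eq:contract}
\sup_{(f,g)\in\mathcal H}\E\,\Pi_{\mathcal S}\Bigl(\sup_{\Omega'}|u-u^*|>C(r_\Omega+\eps_\Omega^2)\log^2n_\Omega+C(r_\partial+\eps_\partial^2)\log^2n_\partial\Bigm|\mathcal D\Bigr)\to0
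\end{equation}
as $n_\Omega\wedge n_\partial\to\infty$. If $\beta\ge\max\{2+\tau_\Omega,\tau_\partial\}$, the terms $\eps_\Omega^2$ and $\eps_\partial^2$ can be omitted.
\end{theorem}
\begin{proof}
\emph{Step 1: upper bounds.} Inequality \eqref{eq:split} and Lemma~\ref{lem:prop} give \eqref{eq:contract}. The last assertion holds because $h^{2s}\le h^{s+\tau}$ when $s\ge\tau$. The same two results give \eqref{eq:upper} outside the exceptional events. For the projection estimate $\E\|e\|_\infty^2\lesssim n^2$, so an event of probability $O(n^{-4})$ adds only $O(n^{-1})$ to the expectation of the corresponding term of \eqref{eq:split}.

\emph{Step 2: two-point lower bounds.} It suffices to prove each term of \eqref{eq:lower} separately. We let one datum $v$ vary and set the other to zero, so that the other sample carries no information. The target is then $\Phi(v)=\sup_\pi\nu_\pi(v)$, where $\nu_\pi$ is $\mu_\pi$ or $\omega_\pi$. Let $h$ be as in \eqref{eq:h}, and let $c_0>0$ be small.

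Compare $v=0$ with the constant $c_0n^{-1/2}$. For $M=\Omega$, compare it also with $c_0h^s\varphi((\cdot-x_0)/h)$, where $\varphi\ge\one_{B(0,1)}$ is smooth and compactly supported. These alternatives lie in the H\"older ball, and their Kullback--Leibler divergences from $v=0$ are bounded. By Lemma~\ref{lem:low}(ii), they increase $\Phi$ by at least $cn^{-1/2}$ and $ch^{s+2}$, respectively. The two-point method \cite[Theorem~2.2]{Ts} gives lower bounds of these orders. It remains to prove the bound $h^{s+2-k}/\log^4n$ in the two situations of Lemma~\ref{lem:gain}.

\emph{Step 3: two priors.} If $k<2$, put $\chi_j=0$. If $k=2$, let $\chi_j\ge|\psi_j|$ be smooth and supported in $B(z_j,2h)$, with $\|\chi_j\|_{C^l}\le C_lh^{-l}$. Put $\psi_j^\pm=\chi_j\pm\psi_j/2$. Every policy satisfies
\begin{equation}\label{eq:sum}
\sum_j\bigl(|\nu_\pi(\psi_j^+)|+|\nu_\pi(\psi_j^-)|\bigr)\lesssim h^{2-k}.
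\end{equation}
For $k<2$ this is Lemma~\ref{lem:gain}(b). For $k=2$ it holds because the supports are disjoint for different $j$ and $\nu_\pi$ has bounded mass.

Apply Lemma~\ref{lem:moment} with $\ell=\lceil\log n\rceil$ and $R=C_*\ell^4$, where $C_*$ is a large constant. Then $pR\le8/C_*$. For $T=(T_j)_{j\le J}$ with $T_j\in[-R,1]^2$, define
\[
v_T=a\sum_j(T_{j1}\psi_j^++T_{j2}\psi_j^-),\qquad a=c_0h^s/R.
\]
We have $\|v_T\|_{C^l}\le C_lc_0h^{s-l}$ for every integer $l\ge0$. By interpolation, $\|v_T\|_{C^s}\le K$ when $c_0$ is small. Under prior $i\in\{0,1\}$, let the $T_j$ be independent with law $\mathrm Q_i$.

\emph{Step 4: the values are separated.} Generate prior $1$ in two stages. First draw independent uniform signs $\sigma_j$ and set $T_j=\sigma_j\mathbf e$, which gives the function $a\sum_j\sigma_j\psi_j$. Then replace each $T_j$, independently and with probability $p$, by a draw from $\varrho_1$. Let $\pi$ be the policy that Lemma~\ref{lem:gain}(a) assigns to $\sigma$. It is independent of the replacements, so \eqref{eq:sum} gives
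\[
\E\Bigl[\bigl|\nu_\pi(v_T)-a\,\nu_\pi\bigl(\textstyle\sum_j\sigma_j\psi_j\bigr)\bigr|\Bigm|\sigma\Bigr]\lesssim pR\,ah^{2-k}.
\]
For $C_*$ large, Markov's inequality shows that
\[
\Phi(v_T)\ge\nu_\pi(v_T)\ge\tfrac12c_1ah^{2-k}\quad\text{with probability at least $\tfrac78$ under prior $1$.}
\]
Now consider prior $0$. If $k=2$, then $\psi_j^\pm\ge0$ and all coordinates of $T$ are nonpositive, so $\Phi(v_T)\le0$. If $k<2$, Lemma~\ref{lem:gain}(b) gives $|\Phi(v_T)|\lesssim ah^{m+2-k}\sum_j|T_j|$, whose expectation is $\lesssim pR\,ah^{2-k}$. In both cases, for $C_*$ large,
\[
\Phi(v_T)\le\tfrac14c_1ah^{2-k}\quad\text{with probability at least $\tfrac78$ under prior $0$.}
\]

\emph{Step 5: the priors cannot be distinguished.} With probability tending to one, each ball $B(z_j,2h)$ contains at most $Cnh^m=Ch^{-2s}$ locations. Condition on such locations. Under either prior, the observations in different balls are independent, and those outside the balls are pure noise. Given $T_j$, the observations in the $j$th ball have law $\mathcal N(\mathsf M_jT_j,I)$ for a fixed matrix $\mathsf M_j$. On $[-R,1]^2$ we have $|\mathsf M_jt|^2\le Ca^2R^2h^{-2s}=Cc_0^2\le1$ if $c_0$ is small.

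Let $\eta=\mathrm Q_1-\mathrm Q_0$. The two mixture densities for this ball, taken with respect to $\mathcal N(0,I)$, have squared $L^2(\mathcal N(0,I))$ distance
\[
\iint e^{\langle\mathsf M_jt,\mathsf M_jt'\rangle}\,d\eta(t)\,d\eta(t')\le4\sum_{i>\ell}\frac1{i!}\le\frac4{\ell!},
\]
because the terms of degree at most $\ell$ in the exponential series vanish. Hence the two marginal laws of the sample are at total variation distance at most $J/\sqrt{\ell!}+o(1)$. This tends to zero, since $J\lesssim n$.

Given an estimator, test between the priors by comparing it with $\frac38c_1ah^{2-k}$. The two error probabilities of this test sum to at least $1-o(1)$. By Step~4, under one of the priors the estimation error is at least $\frac18c_1ah^{2-k}$ with probability at least $\frac38-o(1)$. Since $a\asymp h^s/\log^4n$, this proves \eqref{eq:lower}.
\end{proof}

\begin{remark}[Network priors in the plane]
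For $d=2$, the Aleksandrov estimate \cite[Theorem~9.1]{GT} gives $|\mu_\pi^x(e)|\lesssim\|e\|_{L^2(\Omega)}$. The network posterior for the source in \cite{KK,O} contracts in $L^2$ at the rate $\eps_\Omega$ up to logarithms. If $k_\Omega=2$, it can therefore replace our interior posterior in \eqref{eq:split}, and \eqref{eq:lower} shows that its rate is near-optimal for the solution.
\end{remark}

\begin{remark}[Known action costs]
For the equation $\inf_\theta(L_\theta u-c_\theta)=f$ with known, uniformly smooth $c_\theta$, the value of each policy acquires a term that does not depend on the data. Thus \eqref{eq:split} and both upper bounds remain valid. The lower bound can fail, since the costs may make all actions but one irrelevant on $\mathcal H$.
\end{remark}

\begin{corollary}[Complete loss of smoothing]\label{cor:loss}
The pair $(r_\Omega,r_\partial)$ equals the pair of data rates $(\eps_\Omega,\eps_\partial)$ if and only if two diffusion matrices are not proportional at some boundary point. In that case, up to logarithms, $\eps_\Omega+\eps_\partial$ is the minimax rate both for $u^*(x_0)$ and for $u^*$ in the supremum norm on $\Omega$, and $\Pi_{\mathcal S}$ attains it for every $\beta>2$.
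\end{corollary}
\begin{proof}
The pairs agree exactly when $k_\Omega=k_\partial=2$, which is the stated condition. The lower bound is \eqref{eq:lower}. The upper bounds on all of $\Omega$ follow from \eqref{eq:split} and the first assertion of Lemma~\ref{lem:reg}.
\end{proof}

\begin{corollary}[Boundary sampling budget]
Up to logarithms, the boundary term of the minimax error is no larger than the interior term if and only if
\[
n_\partial\gtrsim n_\Omega^{\kappa},\qquad
\kappa=\frac{(\beta-2+\tau_\Omega)(d-1+2\beta)}{(\beta+\tau_\partial)(d+2\beta-4)}.
\]
\end{corollary}
\begin{proof}
Solve $r_\partial\lesssim r_\Omega$ for $n_\partial$.
\end{proof}
In the situation of Corollary~\ref{cor:loss}, $\kappa$ is the exponent found in \cite{O}, which is less than one. For a linear equation with $d\le4$, we get $\kappa=1$. There the budget that balances the physics-informed loss takes too few boundary samples for the solution.

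\section{Examples}\label{sec:examples}
Table~\ref{tab} lists the orders of several operators. The last column gives the rates for $d=7$ and $\beta=4$, where the posterior is near-minimax in every row. In the table, $\delta>0$ is small enough to preserve ellipticity, and $\mathcal M^+$ is Pucci's maximal operator with distinct ellipticity constants.

\begin{table}[ht]
\centering
\caption{Orders of the control and minimax rates for $u^*(x_0)$, up to logarithms.}\label{tab}
\vspace{.5em}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llccl}
\toprule
Controlled quantity&Operator&$k_\Omega$&$k_\partial$&Rate for $d=7$, $\beta=4$\\
\midrule
none&$-\Delta u$&$0$&$-\infty$&$n_\Omega^{-4/11}+n_\partial^{-1/2}$\\
discount rate&$-\Delta u+\min\{u,2u\}$&$0$&$0$&$n_\Omega^{-4/11}+n_\partial^{-3/7}$\\
drift&$-\Delta u-|\nabla u|$&$1$&$1$&$n_\Omega^{-3/11}+n_\partial^{-5/14}$\\
speed of diffusion&$\min\{-\Delta u,-2\Delta u\}$&$2$&$-\infty$&$n_\Omega^{-2/11}+n_\partial^{-1/2}$\\
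shape, fading at $\dOm$&$-\Delta u-\delta\rho|\partial_1^2u|$&$2$&$1$&$n_\Omega^{-2/11}+n_\partial^{-5/14}$\\
shape of diffusion&$-\Delta u-\delta|\partial_1^2u|$, \ $-\mathcal M^+(D^2u)$&$2$&$2$&$n_\Omega^{-2/11}+n_\partial^{-2/7}$\\
\bottomrule
\end{tabular}
\end{table}

The fourth row shows why two orders are needed. A controller who can change only the speed can linger where the reward is high, but cannot influence the exit point. Smoothing is then lost for the source and kept for the boundary data.

\section{Conclusion and Discussion}\label{sec:conclusion}
For the Bellman problem \eqref{eq:bellman}, a control that acts at order $k$ leaves a statistical gain of $2-k$ derivatives, until the parametric rate is reached. This rule holds separately in the domain and on the boundary. In every case it is near-optimal to learn the two data functions first and solve the equation afterwards.

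Several questions remain. Our bounds leave a logarithmic gap, and the procedures use the value of $\beta$. The Gaussian posterior is proved optimal only for $\beta\ge\max\{2+\tau_\Omega,\tau_\partial\}$, although the projection estimator has no such restriction. We do not know whether the deep-network posterior of \cite{O} attains the rates in general, since our argument needs more than its $L^2$ contraction. The lower bound is a worst-case statement, proved near data for which several actions are optimal, and margin conditions may allow faster rates. It also uses uniformly distributed sensors, so clustered or sequential designs may do better. Finally, the lower bound relies on the convexity of the value in the data, and Isaacs equations would need another argument.

\begin{thebibliography}{99}\small
\bibitem{AB} A.~Arakelyan and R.~Barkhudaryan. Convergence of physics-informed neural networks for fully nonlinear PDE's. arXiv:2501.04013.
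\bibitem{BM} G.~Barles and E.~Mironescu. On homogenization problems for fully nonlinear equations with oscillating Dirichlet boundary conditions. \emph{Asymptot. Anal.} 82, 2013.
\bibitem{BR} P.~J. Bickel and Y.~Ritov. Nonparametric estimators which can be ``plugged-in''. \emph{Ann. Statist.} 31, 2003.
\bibitem{CL} T.~T. Cai and M.~G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} 39, 2011.
\bibitem{Ev} L.~C. Evans. Classical solutions of fully nonlinear, convex, second-order elliptic equations. \emph{Comm. Pure Appl. Math.} 35, 1982.
\bibitem{FS} E.~B. Fabes and D.~W. Stroock. The $L^p$-integrability of Green's functions and fundamental solutions for elliptic and parabolic equations. \emph{Duke Math. J.} 51, 1984.
\bibitem{FKS} W.~M. Feldman, I.~C. Kim and P.~E. Souganidis. Quantitative homogenization of elliptic partial differential equations with random oscillatory boundary data. \emph{J. Math. Pures Appl.} 103, 2015.
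\bibitem{GW} S.~Gaudlitz and S.~Wang. Bernstein--von Mises theorems for Bayesian probabilistic numerics. arXiv:2609.04124.
\bibitem{GT} D.~Gilbarg and N.~S. Trudinger. \emph{Elliptic Partial Differential Equations of Second Order}. Springer, 2001.
\bibitem{KK} I.~Kong and Y.~Kim. Posterior concentrations of fully-connected Bayesian neural networks with general priors on the weights. arXiv:2403.14225.
\bibitem{Kra} Ju.~P. Krasovski\u{\i}. Isolation of singularities of the Green's function. \emph{Math. USSR-Izv.} 1, 1967.
\bibitem{Kr} N.~V. Krylov. Boundedly nonhomogeneous elliptic and parabolic equations in a domain. \emph{Math. USSR-Izv.} 22, 1984.
\bibitem{LNS} O.~Lepski, A.~Nemirovski and V.~Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113, 1999.
\bibitem{Lu} Y.~Lu, H.~Chen, J.~Lu, L.~Ying and J.~Blanchet. Machine learning for elliptic PDEs: fast rate generalization bound, neural scaling law and minimax optimality. \emph{ICLR}, 2022.
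\bibitem{NR} J.~Niles-Weed and P.~Rigollet. Estimation of Wasserstein distances in the spiked transport model. \emph{Bernoulli} 28, 2022.
\bibitem{O} E.~E. Oguadimma. Operator-split Bayesian learning for elliptic PDEs with unequal interior and boundary data. arXiv:2607.14680.
\bibitem{Sa} M.~V. Safonov. On the classical solution of nonlinear elliptic equations of second order. \emph{Math. USSR-Izv.} 33, 1989.
\bibitem{Ts} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{WLHW} C.~Wang, S.~Li, D.~He and L.~Wang. Is $L^2$ physics-informed loss always suitable for training physics-informed neural network? arXiv:2206.02016.
\bibitem{WY} Y.~Wu and P.~Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Ann. Statist.} 47, 2019.
\bibitem{ZL} Y.~Zhao and Y.~Lu. Posterior concentration of Bayesian physics-informed neural networks for elliptic PDEs. \emph{ICML}, 2026. arXiv:2605.08672.
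\end{thebibliography}
\end{document}
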